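\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theor}{Theorem}[section]
\newtheorem{lemma}[theor]{Lemma}
\newtheorem{prop}[theor]{Proposition}
\newtheorem{assump}[theor]{Assumption}
\newtheorem{defi}[theor]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[theor]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathcal Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\Leb}{Leb}
\newcommand{\step}[1]{\par\medskip\noindent\underline{#1.}\ }

\title{Sharp minimax rates for quasiconvex regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

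\begin{abstract}
We consider the estimation of a bounded quasiconvex function of $d$ variables from $n$ noisy evaluations at random points. The minimax squared error is known to be of order $n^{-2/(d+1)}$ for $d\ge4$. We settle the two remaining multivariate cases: it is of order $n^{-4/7}$ for $d=2$, and of order $n^{-1/2}$, with no logarithmic factor, for $d=3$. Under a fixed Lipschitz bound the rate is $n^{-4/(d+5)}$ in every dimension, and we find its exact dependence on the Lipschitz constant.

These results rest on a sharp entropy bound. For every $1\le p<\infty$, including the critical exponent $p=(d+1)/(d-1)$, bounded quasiconvex functions have $L^p$ metric entropy of order $\eps^{-\max\{d+1,\,p(d-1)\}/2}$. We also give an explicit max--min estimator which is quasiconvex, runs in polynomial time in fixed dimension, and attains all the rates up to logarithmic factors.
\end{abstract}

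\maketitle

\section{Introduction}

A function is quasiconvex if all its sublevel sets are convex. This extends unimodality to several variables, and up to a change of sign it is the standard axiom for utility and production functions. Unlike convexity, it is preserved by increasing transformations of the output. Mukherjee, Patra, Johnson, and Morita \cite{MPJM} studied regression under this constraint. They computed the least squares estimator by a mixed-integer quadratic program and proved that, for $d\ge4$ and uniform design on a ball, it attains the minimax rate $n^{-2/(d+1)}$.

That result leaves three questions open. It does not determine the minimax rate in dimensions two and three. The rate $n^{-2/(d+1)}$ is already forced by functions that jump across the boundary of one convex set, so it does not tell us how much quasiconvexity helps for Lipschitz functions. Finally, quasiconvex functions do not form a convex class, and the mixed-integer program comes with no polynomial bound on its running time.

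In this paper we determine the minimax rate up to constant factors, for every $d\ge2$ and every Lipschitz bound $L\in[1,\infty]$. We also construct a polynomial-time estimator that is optimal up to logarithmic factors. The hardest case is $d=3$, where gentle slopes, jumps, and everything in between are equally hard to estimate. Treating these scales separately loses a logarithm, and we show that the loss can be avoided.

\subsection{Formal statements of the main results}

\paragraph{Setting.}
The model, stated fully in Assumption~\ref{as:model}, is as follows.
\begin{enumerate}
\item The domain $\Omega\subset\R^d$ is a convex body, and $d\ge2$ is fixed.
\item The points $X_1,\dots,X_n$ are independent samples from a law $P$ on $\Omega$ whose density is bounded above and below.
\item We observe $(X_i,Y_i)$ with $Y_i=f(X_i)+\zeta_i$, where the $\zeta_i$ are independent Gaussian errors.
\item The function $f$ lies in the class $\Q_L$ of $L$-Lipschitz quasiconvex functions $\Omega\to[0,1]$. For $L=\infty$ this is the class $\Q$ of all Borel quasiconvex functions $\Omega\to[0,1]$.
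\end{enumerate}
Define
\begin{equation}\label{eq:rate}
r_n(L):=
\begin{cases}
n^{-\frac4{d+5}}, & d\in\{2,3\},\\[3pt]
\min\Big\{L^{\frac{d-3}{d+5}}\,n^{-\frac4{d+5}},\ n^{-\frac2{d+1}}\Big\}, & d\ge4.
\end{cases}
\end{equation}
The two terms of the minimum agree at $L=n^{2/(d+1)}$. The constants implicit in $\lesssim$ and $\asymp$ never depend on $n$, $L$, or $f$.

\begin{theor}[Minimax rate]\label{thm:minimax}
Under Assumption~\ref{as:model}, for all sufficiently large $n$ and all $L\in[1,\infty]$,
\[
\inf_{\hat f}\ \sup_{f\in\Q_L}\ \E\|\hat f-f\|_{L^2(P)}^2\asymp r_n(L).
\]
The same holds if $f$ is also required to be nondecreasing in every coordinate, or nonincreasing in every coordinate.
\end{theor}

\begin{table}[htbp]
\def\arraystretch{1.4}
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
\textbf{Reference} & $L=\infty$, $d=2$ & $L=\infty$, $d=3$ & $L=\infty$, $d\ge4$ & fixed $L<\infty$\\
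\hline
\cite{MPJM} & not determined & not determined & $n^{-2/(d+1)}$ & not determined\\
\hline
Theorem~\ref{thm:minimax} & $n^{-4/7}$ & $n^{-1/2}$ & $n^{-2/(d+1)}$ & $n^{-4/(d+5)}$\\
\hline
\end{tabular}
\vspace{0.2cm}
\caption{Minimax squared error of quasiconvex regression}
\end{table}

\begin{rem}[Comparison with convex regression]
It was observed in \cite{MPJM} that bounded convex and bounded quasiconvex regression on a ball have the same minimax rate when $d\ge4$. By Theorem~\ref{thm:minimax} this fails in the plane, where the convex rate is $n^{-2/3}$ up to logarithms \cite{HW16}. It also fails under a fixed Lipschitz bound in every dimension. The rate for Lipschitz functions is $n^{-2/(d+2)}$ with no shape constraint, $n^{-4/(d+5)}$ with quasiconvexity, and $n^{-4/(d+4)}$ with convexity.
\end{rem}

For a class $\mathcal F$, let $H_p(\eps,\mathcal F)$ be the logarithm of the least number of sets of diameter at most $\eps$ in $L^p(\Omega,dx)$ that cover $\mathcal F$. The upper bound in Theorem~\ref{thm:minimax} comes from the next result.

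\begin{theor}[Metric entropy]\label{thm:entropy}
For every $1\le p<\infty$ and all sufficiently small $\eps>0$,
\[
H_p(\eps,\Q)\asymp\eps^{-\max\{d+1,\ p(d-1)\}/2}.
\]
\end{theor}

\subsubsection{Explicit estimators}
The proof of Theorem~\ref{thm:minimax} uses a search over an exponentially large net. The next estimator is given by a formula.

\begin{theor}[Polynomial-time estimation]\label{thm:fast}
Suppose Assumption~\ref{as:model} holds and $L\in[1,\infty]$. The estimator $\hat f$ of Definition~\ref{def:maxmin} belongs to $\Q$, can be evaluated at any point with $O(n^{2d})$ arithmetic operations, and satisfies
\[
\sup_{f\in\Q_L}\E\|\hat f-f\|_{L^2(P)}^2\lesssim r_n(L)\log^d n.
\]
It does not use the value of $L$ when $d\le3$.
\end{theor}

\begin{theor}[Least squares in the plane]\label{thm:lse}
Suppose Assumption~\ref{as:model} holds with $d=2$, and let $f\in\Q$. Every least squares estimator $\hat f$ over $\Q$ satisfies $\|\hat f-f\|^2_{L^2(P)}=O_{\mathbb P}(n^{-4/7})$.
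\end{theor}

\begin{rem}[Limitations]
We do not know whether a polynomial-time estimator can avoid the logarithmic factor, or whether least squares is optimal up to constants when $d=3$. We do not track the dependence of the constants on $d$.
\end{rem}

\subsection{Related work}
The closest work is \cite{MPJM}, described above. Minimax rates for multivariate convex regression were studied by Han and Wellner \cite{HW16}. Kur, Gao, Guntuboyina, and Sen \cite{KGGS} showed that convex least squares can be suboptimal. Kur and Putterman \cite{KP22} obtained a polynomial-time estimator for convex regression that is optimal up to logarithms. Like theirs, our estimator uses simplices spanned by the data. Its max--min form is modeled on block estimators for isotonic regression \cite{FLN20,DZ20} and on the confidence bands of D\"umbgen \cite{Dum03}. Its analysis uses the floating-body estimates of B\'ar\'any and Larman \cite{BL88}.

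The entropy of convex sets is due to Dudley \cite{Dud74} and Bronshtein \cite{Bro76}. We use Dudley's device of viewing a convex set through its nearest-point map from a surrounding surface. Recovering a function one convex level set at a time goes back at least to Polonik \cite{Pol95}, and it gives the sample complexity exponent $(d+5)/2$ of \cite{DKS17} for log-concave densities. Gao and Wellner found phase transitions in $p$ for the entropy of monotone and of convex functions \cite{GW07,GW17}, and our proof of Theorem~\ref{thm:lse} is a dyadic argument of their kind. At the critical exponent we instead use weak-type counting and tree coding, methods developed for wavelet approximation in \cite{CDPX99,CDDD01}.

Cells of width $\xi$ and thickness $\xi^2$ are classical in the approximation of curved boundaries \cite{Dud74,CD04}. Huang, Jiradilok, and Mossel \cite{HJM26} average noisy observations over such slabs to estimate latent distances in random geometric graphs. The bias--variance balance in the first step of the overview below is the same as theirs.

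\subsection{Proof overview}
This subsection is informal, and the proofs do not rely on it.

\step{Slabs along the level sets}
Suppose that $f$ has slope about $\Lambda$ and level sets of bounded curvature. On a ball of radius $\xi$ it varies by $\Lambda\xi$. On a slab tangent to a level set, with width $\xi$ and thickness $\xi^2$, it varies by only $\Lambda\xi^2$. The slab has volume $\xi^{d+1}$, so an average over it has squared error about
\[
\Lambda^2\xi^4+\frac1{n\xi^{d+1}}.
\]
The best choice of $\xi$ gives $\Lambda^{2(d+1)/(d+5)}n^{-4/(d+5)}$. A bounded quasiconvex function can have slope $\Lambda$ only on a volume of order $1/\Lambda$. That region therefore contributes $\Lambda^{(d-3)/(d+5)}n^{-4/(d+5)}$ to the risk, which explains \eqref{eq:rate}.

\step{Two obstacles}
Level sets may have corners, so the slabs need not fit them. Moreover, when $d=3$ the contribution above does not depend on $\Lambda$, and summing over dyadic values of $\Lambda$ costs a logarithm. To avoid this we must use that all slopes share the same total range. The slope can also vary along a single level set, so the scale must be chosen locally.

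\step{Removing the corners}
We replace each sublevel set $K$ by its distance function $y\mapsto\dist(y,K)$ on the boundary of a large cube. This function has a Lipschitz gradient for every convex $K$, and nested sets give ordered functions. We prove that $L^p$ distances between quasiconvex functions are controlled by $L^p$ distances between the resulting ordered families.

\step{Sharing slabs between levels}
If two ordered functions with Lipschitz gradients are within $\xi^2$ at a point, their gradients there are within $O(\xi)$. Level sets that bunch together can therefore be described by one slab. We refine a slab only when it carries sufficiently many levels. A counting argument bounds the number of refined slabs over all scales at once, and each costs a bounded number of bits on average.

\step{An efficient estimator}
Every point $x$ lies on the boundary of an open half-space on which $f\ge f(x)$. So we take the smallest upper confidence bound among the simplices in a half-space at $x$, and maximize over half-spaces. The result is quasiconvex and lies above $f$. On $\{f\le t\}$ it can be much larger than $t$ only at points that belong to a small cap of this set, and such points occupy little volume.

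\subsection*{Organization of the paper.}
Sections~\ref{sec:model} and~\ref{sec:geom} contain the probabilistic and geometric preliminaries. Sections~\ref{sec:lift} and~\ref{sec:code} pass to ordered families and bound their entropy. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two halves of Theorems~\ref{thm:minimax} and~\ref{thm:entropy}, and Section~\ref{sec:fast} proves Theorem~\ref{thm:fast}. The appendices contain two deferred lemmas and the proof of Theorem~\ref{thm:lse}.

\section{Model, assumptions, and basic events}\label{sec:model}

Let $B$ be the closed unit ball of $\R^d$.

\begin{assump}[Regression model]\label{as:model}
The set $\Omega\subset\R^d$, $d\ge2$, is compact and convex, with $r_0B\subseteq\Omega\subseteq B$ for some $r_0>0$. The law $P$ is supported on $\Omega$ and has a density with values in $[\kappa^{-1},\kappa]$ there. The variables $X_i\sim P$ and $\zeta_i\sim N(0,\sigma^2)$, $1\le i\le n$, are independent, $\sigma>0$ is known, and $Y_i=f(X_i)+\zeta_i$.
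\end{assump}

Implicit constants may depend on $d,r_0,\kappa,\sigma$, and on $p$ in statements about $L^p$. We take $n$ larger than a constant depending on the same parameters. We write $\|\cdot\|_p$ for Lebesgue norms and $\Leb$ for Lebesgue measure on the line, and we set
\[
m:=d-1,\qquad q:=\frac{d+1}{d-1}=\frac{m+2}{m},\qquad a_n:=\frac{\log n}{n}.
\]
The following standard bound is proved in Appendix~\ref{app:deferred}.

\begin{lemma}[Finite classes]\label{lem:finite}
Let $\mathcal F$ be a finite class of Borel functions $\Omega\to[0,1]$, let $f\in\Q$, and let $\hat f$ be a least squares estimator over $\mathcal F$. Then
\[
\E\|\hat f-f\|^2_{L^2(P)}\le4\min_{g\in\mathcal F}\|g-f\|^2_{L^2(P)}+\frac{4(1+4\sigma^2)\log|\mathcal F|}{n}.
\]
\end{lemma}

\begin{defi}[Data simplices]
Let $\mathcal S$ be the family of convex hulls of $d+1$ design points. For $S\in\mathcal S$, let $n_S$ be the number of design points in $S$, and set
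\[
w_S:=\sigma\sqrt{\frac{2(d+3)\log n}{n_S}},\qquad
U(S):=\frac1{n_S}\sum_{i:X_i\in S}Y_i+w_S.
\]
\end{defi}

\begin{lemma}[Good event]\label{lem:event}
There is an event $\mathcal E$ of probability at least $1-3n^{-2}$ on which the following hold, for suitable constants $c,C>0$.
\begin{enumerate}
\item[(i)] For every $S\in\mathcal S$, $\ \inf_Sf\le U(S)\le\sup_Sf+2w_S$.
\item[(ii)] Every convex set $K\subseteq\Omega$ with $\vol K\ge Ca_n$ contains some $S\in\mathcal S$ with $n_S\ge cn\vol K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given the design, the average of the errors in $S$ exceeds $w_S$ in absolute value with probability at most $2n^{-(d+3)}$. Since $|\mathcal S|\le n^{d+1}$, part (i) fails with probability at most $2n^{-2}$.

Ellipsoids have finite VC dimension. By the relative Vapnik--Chervonenkis inequality \cite[Theorem~5.1]{BBL05}, with probability at least $1-n^{-2}$ every ellipsoid $E$ with $P(E)\ge C'a_n$ contains at least $nP(E)/2$ design points. Fix small balls $B_0,\dots,B_{d+1}$ in the interior of $B$ such that every simplex with one vertex in each of $B_1,\dots,B_{d+1}$ contains $B_0$. By John's theorem, the closure of $K$ contains an affine image of $B$ of volume at least $d^{-d}\vol K$. The images of the $B_j$ are ellipsoids in $K$ of probability $\gtrsim\vol K$. If $C$ is large, each contains $\gtrsim n\vol K$ design points. Choosing one point in each of the images of $B_1,\dots,B_{d+1}$ proves (ii).
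\end{proof}

\section{Geometric tools}\label{sec:geom}

For a convex set $K$, the \emph{depth} of a point $x$ is
\[
\dep_K(x):=\inf\{\vol(K\cap H):\ H\text{ a closed half-space containing }x\}.
\]
We use three classical facts.

\begin{lemma}[Classical estimates]\label{lem:classical}
Let $0<\eta\le1$ and $v>0$.
\begin{enumerate}
\item[(i)] \textup{(Bronshtein \cite{Bro76})} The nonempty compact convex subsets of $B$ have an $\eta$-net in the Hausdorff metric whose log-cardinality is $\lesssim\eta^{-m/2}$.
\item[(ii)] \textup{(A consequence of Steiner's formula)} If $K\subseteq2B$ is convex, the points within distance $2\eta$ of $\partial K$ have volume $\lesssim\eta$.
\item[(iii)] \textup{(B\'ar\'any--Larman \cite{BL88})} For every convex $K\subseteq B$ and every simplex $S\subseteq B$,
\[
\vol\{x\in K:\dep_K(x)\le v\}\lesssim v^{\frac2{d+1}},\qquad
\vol\{x\in S:\dep_S(x)\le v\}\lesssim v\log^{d-1}(e+1/v).
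\]
\end{enumerate}
\end{lemma}

Part (iii) is usually stated for bodies of volume one. The form above follows by affine invariance, since our sets have bounded volume.

\begin{defi}[View from the outer cube]
Let $\Sigma:=\partial[-2,2]^d$. For a nonempty compact convex $K\subseteq B$, let $\pi$ be the nearest-point map onto $K$, and for $y\notin K$ set
\[
D_K(y):=\dist(y,K),\qquad \nu(y):=\frac{y-\pi(y)}{|y-\pi(y)|}=\nabla D_K(y).
\]
We also set $D_\emptyset:=6\sqrt d+2$, so that $D_\emptyset\ge D_K+1$ on $[-6,6]^d$.
\end{defi}

The maps $\pi$ and $y\mapsto y-\pi(y)$ are $1$-Lipschitz, and so is $z\mapsto z/|z|$ on $\{|z|\ge1\}$. Together with the variational characterization of $\pi$, this gives
\begin{equation}\label{eq:proj}
\pi\text{ and }\nu\text{ are $1$-Lipschitz on }\{|y|\ge2\},\qquad
\ip{\nu(y)}{\pi(y)-x}\ge0\quad\text{for }x\in K.
\end{equation}

\begin{lemma}[One-sided volume comparison]\label{lem:volume}
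For compact convex sets $G,K\subseteq B$, possibly empty,
\[
\vol(G\setminus K)\lesssim\int_\Sigma\big(D_K(y)-D_G(y)\big)_+\,dy.
\]
\end{lemma}

\begin{proof}
There is nothing to prove if $G$ is empty. If only $K$ is empty, the integrand is at least $1$. Assume both are nonempty, and let $\pi,\nu$ refer to $K$.

Take $x\in G\setminus K$ and put $r:=\dist(x,K)\in(0,2]$. The ray from $\pi(x)$ through $x$ meets $\Sigma$ at a point $y$ beyond $x$, and $\pi(y)=\pi(x)$. Hence
\[
x=\pi(y)+r\nu(y),\qquad D_G(y)\le|y-x|=D_K(y)-r.
\]
Thus $G\setminus K$ lies in the image of
\[
\{(y,r)\in\Sigma\times[0,2]:\ r\le(D_K(y)-D_G(y))_+\}
\]
under $(y,r)\mapsto\pi(y)+r\nu(y)$. By \eqref{eq:proj} this map is $4$-Lipschitz, so it increases $d$-dimensional measure by a factor of at most $4^d$.
\end{proof}

The next lemma is a variant of polytope approximation \cite{Dud74,BI75}; see \cite{AAFM22} for bounds on the total number of faces. It is needed only in Section~\ref{sec:fast} and is proved in Appendix~\ref{app:deferred}.

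\begin{lemma}[Covering by simplices]\label{lem:cover}
Let $K\subseteq B$ be compact and convex, and let $0<\eta\le1$. Then $K$ is covered by $O(\eta^{-m/2})$ possibly degenerate simplices, each contained in $K+\eta B$.
\end{lemma}

\section{Lifting to ordered families}\label{sec:lift}

\begin{defi}[Lift]
For $f\in\Q$, let $K_t(f)$ be the closure of $\{f\le t\}$. Define
\[
f^\sharp(y,r):=\Leb\{t\in[0,1]:\ D_{K_t(f)}(y)>r\},\qquad(y,r)\in\Sigma\times\R.
\]
\end{defi}

\begin{lemma}[The lift controls distances]\label{lem:lift}
For $f,g\in\Q$ and $1<p<\infty$,
\[
\|f-g\|_{L^p(\Omega)}\lesssim\|f^\sharp-g^\sharp\|_{L^p(\Sigma\times\R)}.
\]
\end{lemma}

\begin{proof}
Let $\mu$ be the measure $p(p-1)(t-s)^{p-2}\,ds\,dt$ on $\{0<s<t<1\}$. For $\alpha,\beta\in[0,1]$,
\begin{equation}\label{eq:layer}
(\alpha-\beta)_+^p=\mu\{(s,t):\ \beta<s,\ t<\alpha\}.
\end{equation}
Apply this with $\alpha=f(x)$ and $\beta=g(x)$, and integrate over $x$. Boundaries of convex sets are null, so
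\[
\int_\Omega(f-g)_+^p=\int\vol\big(K_s(g)\setminus K_t(f)\big)\,d\mu(s,t).
\]
Now apply \eqref{eq:layer} with $\alpha=f^\sharp(y,r)$ and $\beta=g^\sharp(y,r)$. The distance functions are nonincreasing in the level. So, for $\mu$-almost every $(s,t)$, the conditions $\beta<s$ and $t<\alpha$ together say that $D_{K_s(g)}(y)\le r<D_{K_t(f)}(y)$. Integrating over $r$ and $y$ gives
\[
\int_{\Sigma\times\R}(f^\sharp-g^\sharp)_+^p=\int\!\!\int_\Sigma\big(D_{K_t(f)}(y)-D_{K_s(g)}(y)\big)_+\,dy\,d\mu(s,t).
\]
By Lemma~\ref{lem:volume}, the first integral is at most a constant times the second. Exchanging $f$ and $g$ finishes the proof.
\end{proof}

\begin{defi}[Ordered family and its profile]
An \emph{ordered family} is a family $(F_t)_{t\in[0,1]}$ of $C^1$ functions on $[-1,2]^m$ such that $|F_t|\le1$, $|\nabla F_t|\le1$, $\nabla F_t$ is $1$-Lipschitz, and $F_s\ge F_t$ whenever $s\le t$. With $T:=[0,1)^m$, its \emph{profile} is
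\[
\varphi(y,r):=\int_0^1\one\{r<F_t(y)\}\,dt,\qquad(y,r)\in T\times\R.
\]
\end{defi}

\begin{rem}[Lifts are profiles]\label{rem:faces}
Parametrize the hyperplane containing a face of $\Sigma$ by applying $y_j\mapsto4y_j-2$ in each free coordinate. Then $[0,1]^m$ is mapped onto the face, and $[-1,2]^m$ is mapped into $[-6,6]^d\cap\{|y|\ge2\}$. By \eqref{eq:proj}, the functions $D_{K_t(f)}/(6\sqrt d+16)$ form an ordered family in these coordinates. Thus, on each of the $2d$ faces, $f^\sharp$ is a profile after a fixed rescaling of the variables.
\end{rem}

\section{Coding an ordered family}\label{sec:code}

This section proves the main technical result.

\begin{prop}[Entropy of profiles]\label{prop:code}
Let $0<\lambda\le1$. Every profile $\varphi$ can be assigned a binary string of length $O(1/\lambda)$, from which one can reconstruct a function $\tilde\varphi$ with
\[
\|\varphi-\tilde\varphi\|_{L^q(T\times\R)}\lesssim\lambda^{2/(d+1)}.
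\]
\end{prop}

Fix an ordered family. Let $b\ge2$ be an integer, to be chosen below in terms of $m$, and put $\xi_k:=b^{-k}$ and $A:=m+2$. For each $k\ge0$, partition $T$ into half-open cubes $Q$ of side $\xi_k$, with centers $y_Q$.

\begin{defi}[Nodes and slabs]
A \emph{node of generation $k$} is a pair $v=(Q,a)$, where $Q$ is one of the cubes of side $\xi_k$ and $a$ is an affine function with
\[
a(y_Q)\in\xi_k^2\Z,\qquad\nabla a\in(\xi_k/m)\Z^m.
\]
Its \emph{slab} is $S_v:=\{(y,r):y\in Q,\ |r-a(y)|\le2A\xi_k^2\}$. A node $v'=(Q',a')$ of generation $k+1$ is a \emph{child} of $v$, and $v$ is a \emph{parent} of $v'$, if
\[
Q'\subseteq Q,\qquad|\nabla a-\nabla a'|\le2A\xi_k,\qquad|a-a'|\le2A\xi_k^2\ \text{ on }Q'.
\]
\end{defi}

A node may have several parents. The cube of a parent is determined, its slope has a bounded number of possible values, and so does its intercept once the slope is fixed. The number of parents is thus at most a constant $C_0$ that depends on $m$ and \emph{not on $b$}. We fix $b$ so that $b^m\ge C_0$. Each node then has a bounded number of children. These relations do not depend on the ordered family.

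For $Q$ of side $\xi_k$, define $a_{t,Q}$ by rounding the value and the gradient of $F_t$ at $y_Q$ to the lattices above. For $k=0$, take $a_{t,T}:=0$ instead. In both cases the errors in the value and the gradient at $y_Q$ are at most $\xi_k^2$ and $\xi_k$. Taylor's theorem gives
\begin{equation}\label{eq:fit}
|F_t-a_{t,Q}|\le A\xi_k^2,\qquad|\nabla F_t-\nabla a_{t,Q}|\le A\xi_k\qquad\text{on }Q.
\end{equation}
In particular, $(Q',a_{t,Q'})$ is a child of $(Q,a_{t,Q})$ whenever $Q'\subseteq Q$ are cubes of consecutive generations. For a node $v=(Q,a)$ and a child $v'=(Q',a')$, define the weights
\[
\omega(v):=\Leb\{t:a_{t,Q}=a\},\qquad
\omega(v,v'):=\Leb\{t:a_{t,Q}=a,\ a_{t,Q'}=a'\}.
\]
Let also
\[
M_k(y,r):=\Leb\{t:|F_t(y)-r|\le3A\xi_k^2\}.
\]
By \eqref{eq:fit}, every node $v$ of generation $k$ satisfies
\begin{equation}\label{eq:weight}
\omega(v)\le M_k\qquad\text{on }S_v.
\end{equation}

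The ordering of the family enters through the next lemma. Its proof is the usual argument for Glaeser's inequality.

\begin{lemma}[Bounded overlap]\label{lem:overlap}
For each $k$, every point of $T\times\R$ lies in the slabs of $O(1)$ nodes of generation $k$ with positive weight.
\end{lemma}

\begin{proof}
Write $\xi=\xi_k$, and suppose $(y,r)$ lies in the slabs of $(Q,a_{s,Q})$ and $(Q,a_{t,Q})$, where $s\le t$. The function $h:=F_s-F_t$ is nonnegative and has a $2$-Lipschitz gradient. By \eqref{eq:fit}, $h(y)\le6A\xi^2$. For each unit vector $e$ the point $y-\xi e$ lies in $[-1,2]^m$, so
\[
0\le h(y-\xi e)\le6A\xi^2-\xi\ip{\nabla h(y)}e+\xi^2.
\]
Hence $|\nabla h(y)|\le(6A+1)\xi$, and \eqref{eq:fit} gives $|\nabla a_{s,Q}-\nabla a_{t,Q}|\le(8A+1)\xi$. Only $O(1)$ lattice slopes can therefore occur. For each slope, the condition $|r-a(y)|\le2A\xi^2$ leaves $O(1)$ intercepts.
\end{proof}

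\begin{lemma}[Counting over all scales]\label{lem:weak}
For every $\lambda>0$,
\[
\sum_{k\ge0}\xi_k^{-(m+2)}\vol\big\{(y,r)\in T\times\R:\ M_k(y,r)\ge\lambda\xi_k^{-m}\big\}\lesssim\frac1\lambda.
\]
\end{lemma}

\begin{proof}
Fix $y$, and let $\rho$ be the law of $F_t(y)$ for $t$ uniform on $[0,1]$. Consider the intervals $J=[j\xi_k^2,(j+1)\xi_k^2)$, for $j\in\Z$ and $k\ge0$, and write $\xi(J):=\xi_k$. Any two of them are nested or disjoint. Put $A':=6A+2$, and call $J$ \emph{charged} if
\[
\rho(J)\ge\lambda\,\xi(J)^{-m}/A'.
\]
The window $[r-3A\xi_k^2,r+3A\xi_k^2]$ meets at most $A'$ intervals of length $\xi_k^2$. If $M_k(y,r)\ge\lambda\xi_k^{-m}$, one of them is charged. The values of $r$ whose window meets a given interval have measure at most $A'\xi_k^2$. Therefore
\[
\sum_k\xi_k^{-(m+2)}\Leb\{r:M_k(y,r)\ge\lambda\xi_k^{-m}\}\le A'\sum_{J\text{ charged}}\xi(J)^{-m}.
\]
There are finitely many charged intervals, so each contains a minimal one. The minimal ones are disjoint. If $J_0$ is minimal, the numbers $\xi(J)^{-m}$ for $J\supseteq J_0$ form a geometric sequence with sum at most $2\xi(J_0)^{-m}$. Consequently,
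\[
\sum_{J\text{ charged}}\xi(J)^{-m}\le2\sum_{J_0\text{ minimal}}\xi(J_0)^{-m}
\le\frac{2A'}\lambda\sum_{J_0\text{ minimal}}\rho(J_0)\le\frac{2A'}\lambda.
\]
Integrating over $y\in T$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:code}]
Set $\tau_k:=\lambda\xi_k^{-m}$. Call a node $v$ of generation $k$ \emph{heavy} if $\omega(v)\ge\tau_k$.

\step{1. The number of heavy nodes}
For $i\ge0$, let $N_i$ be the number of nodes, over all generations $k$, with $\omega(v)\ge2^i\tau_k$. The slab of such a node has volume $4A\xi_k^{m+2}$, and by \eqref{eq:weight} it lies in $\{M_k\ge2^i\tau_k\}$. Lemmas~\ref{lem:overlap} and~\ref{lem:weak} give
\begin{equation}\label{eq:Ni}
N_i\lesssim\sum_k\xi_k^{-(m+2)}\vol\{M_k\ge2^i\tau_k\}\lesssim\frac{2^{-i}}\lambda.
\end{equation}
The only heavy node of generation $0$ is $(T,0)$. If $v'$ is heavy of generation $k+1$, then
\[
\sum_{v\text{ parent of }v'}\omega(v,v')=\omega(v')\ge b^m\tau_k\ge C_0\tau_k.
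\]
The sum has at most $C_0$ terms and $\omega(v)\ge\omega(v,v')$. Hence $v'$ has a heavy parent.

\step{2. The approximation}
For $y$ in a cube $Q$ of side $\xi_k$, let $\varphi_k(y,r):=\int_0^1\one\{r<a_{t,Q}(y)\}\,dt$. Then $\varphi_0=\one\{r<0\}$. We have $|\varphi-\varphi_k|\le1$, and $\|\varphi-\varphi_k\|_1\le A\xi_k^2$ by \eqref{eq:fit}, so $\|\varphi-\varphi_k\|_q\to0$. For a node $v=(Q,a)$ and a child $v'=(Q',a')$, put
\[
\psi_{v,v'}(y,r):=\one_{Q'}(y)\big(\one\{r<a'(y)\}-\one\{r<a(y)\}\big).
\]
The definition of a child gives $|\psi_{v,v'}|\le\one_{S_v}$. Writing $\sum_{(k)}$ for the sum over nodes $v$ of generation $k$ and their children $v'$, we have
\[
\varphi_{k+1}-\varphi_k=\sum_{(k)}\omega(v,v')\,\psi_{v,v'}.
\]
Round the coefficients down, and define
\[
z(v,v'):=\Big\lfloor\frac{\omega(v,v')}{\tau_k}\Big\rfloor,\qquad
\tilde\varphi:=\varphi_0+\sum_{k\ge0}\tau_k\sum_{(k)}z(v,v')\,\psi_{v,v'}.
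\]
Only heavy nodes $v$ contribute to $\tilde\varphi$.

\step{3. The code}
Go through the heavy nodes generation by generation, in a fixed order. For each child $v'$ of the current node $v$, record whether $v'$ is heavy, and record $z(v,v')$ in a prefix-free code that spends $O(1+\log(1+z))$ bits on the integer $z$. Since every heavy node other than $(T,0)$ has a heavy parent, the decoder recovers all heavy nodes, and hence $\tilde\varphi$.

A heavy node $v$ of generation $k$ costs $O(1+\log_2(\omega(v)/\tau_k))$ bits. This is at most a constant times the number of $i\ge0$ with $\omega(v)\ge2^i\tau_k$. By \eqref{eq:Ni}, the total length is $O(\sum_iN_i)=O(1/\lambda)$.

\step{4. The error}
Rounding changes the coefficient of $\psi_{v,v'}$ by at most $\min\{\omega(v),\tau_k\}$. By Lemma~\ref{lem:overlap} and \eqref{eq:weight}, almost everywhere,
\[
|\varphi-\tilde\varphi|\lesssim\sum_{k\ge0}\min\{M_k,\tau_k\}\le2\sum_{i\ge0}e_i,
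\qquad
e_i:=\sum_{k\ge0}2^{-i}\tau_k\,\one\{M_k\ge2^{-i}\tau_k\}.
\]
Since $M_k\le1$ and $\tau_{k+1}\ge2\tau_k$, the sum defining $e_i$ is finite and at most twice its largest term. The choice of $q$ gives $\tau_k^q=\lambda^q\xi_k^{-(m+2)}$. Applying Lemma~\ref{lem:weak} with $2^{-i}\lambda$, we obtain
\[
\|e_i\|_q^q\le2^q(2^{-i}\lambda)^q\sum_k\xi_k^{-(m+2)}\vol\{M_k\ge2^{-i}\lambda\xi_k^{-m}\}\lesssim(2^{-i}\lambda)^{q-1}.
\]
As $(q-1)/q=2/(d+1)$, summing $\|e_i\|_q$ over $i$ gives $\|\varphi-\tilde\varphi\|_q\lesssim\lambda^{2/(d+1)}$.
\end{proof}

\section{Upper bounds}\label{sec:upper}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:entropy}]
By Remark~\ref{rem:faces} and Proposition~\ref{prop:code}, each $f\in\Q$ has $2d$ codes of length $O(1/\lambda)$, one for each face of $\Sigma$. By Lemma~\ref{lem:lift}, two functions with the same codes are within $O(\lambda^{2/(d+1)})$ in $L^q(\Omega)$. Hence, for $0<\eps\le1$,
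\begin{equation}\label{eq:critical}
H_q(\eps,\Q)\lesssim\eps^{-(d+1)/2}.
\end{equation}
For $p\le q$ we use $\|\cdot\|_p\lesssim\|\cdot\|_q$. For $p\ge q$ we use $\|f-g\|_p^p\le\|f-g\|_q^q$, which gives
\[
H_p(\eps,\Q)\le H_q(\eps^{p/q},\Q)\lesssim\eps^{-p(d-1)/2}.\qedhere
\]
\end{proof}

\begin{lemma}[Uniform entropy of the Lipschitz class]\label{lem:sup}
For $1\le L<\infty$ and $0<\delta\le1$,
\[
H_\infty(3\delta,\Q_L)\lesssim\delta^{-1}(L/\delta)^{m/2}.
\]
\end{lemma}

\begin{proof}
For each $t\in\delta\Z\cap[0,2]$, record either that $K_t(f)$ is empty or an element within $\delta/L$ of it in the net of Lemma~\ref{lem:classical}(i). The number of possible records satisfies the stated bound. Suppose $f$ and $g$ have the same record, and let $t$ be the least multiple of $\delta$ with $f(x)\le t$. Then $x$ is within $2\delta/L$ of $K_t(g)$, so $g(x)\le t+2\delta\le f(x)+3\delta$. The reverse inequality follows by symmetry.
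\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:minimax}]
Choose one function from each set of an optimal cover. By Lemma~\ref{lem:finite}, for every $\eps'>0$ the minimax risk is
\begin{equation}\label{eq:balance}
\lesssim(\eps')^2+H_2(\eps',\Q_L)/n.
\end{equation}
If $d\le3$, then $H_2(\eps',\Q)\lesssim(\eps')^{-(d+1)/2}$, and $\eps'=n^{-2/(d+5)}$ gives the bound $n^{-4/(d+5)}$. If $d\ge4$, then $H_2(\eps',\Q)\lesssim(\eps')^{-(d-1)}$, and $\eps'=n^{-1/(d+1)}$ gives the bound $n^{-2/(d+1)}$.

It remains to treat $d\ge4$ and $L<n^{2/(d+1)}$. Set
\[
\eps:=\big(nL^{\frac{d-3}{d+1}}\big)^{-\frac2{d+5}},\qquad
\delta:=\eps L^{\frac{d-1}{d+1}}=\Big(\frac{L^{d+1}}{n^2}\Big)^{\frac1{d+5}}\le1.
\]
Then $\delta^{-1}(L/\delta)^{m/2}=\eps^{-(d+1)/2}$. Intersecting the covers from \eqref{eq:critical} and Lemma~\ref{lem:sup} gives a cover of $\Q_L$ with log-cardinality $O(\eps^{-(d+1)/2})$. Since $2-q=(d-3)/(d-1)>0$, any two functions in one set of this cover satisfy
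\[
\|f-g\|_2^2\le\|f-g\|_\infty^{2-q}\,\|f-g\|_q^q\lesssim\delta^{2-q}\eps^q=\eps^2L^{\frac{d-3}{d+1}}.
\]
Finally, $\eps^2L^{(d-3)/(d+1)}=\eps^{-(d+1)/2}/n=r_n(L)$, so \eqref{eq:balance} completes the proof.
\end{proof}

\section{Lower bounds}\label{sec:lower}

Both lower bounds come from one family of perturbations.

\begin{lemma}[A hypercube of quasiconvex functions]\label{lem:cube}
Put $c_0:=r_0/(4\sqrt d)$. Let $\Lambda\ge1$ and $0<\eta\le c_0^2/\Lambda$. There are functions $f_0,h_1,\dots,h_N$ on $\Omega$, where the $h_j$ have disjoint supports, such that
\[
N\asymp\Lambda^{-1}\eta^{-(d+1)/2},\qquad\|h_j\|_p^p\asymp(\Lambda\eta)^p\,\eta^{(d+1)/2},
\]
and for every $\beta\in\{0,1\}^N$ the function $f_\beta:=f_0+\sum_j\beta_jh_j$ belongs to $\Q_\Lambda$ and is nondecreasing in every coordinate.
\end{lemma}

\begin{proof}
\step{1. Construction}
Use orthonormal coordinates $x=(x',x_d)$ in which the last axis points along $e:=(1,\dots,1)/\sqrt d$. Let $\alpha:=1/(8\sqrt d)$ and $u(x):=x_d+\alpha|x'|^2$. The change of variables $(z,s)=(x',u(x))$ preserves volume, and the box
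\[
\{|z|_\infty\le c_0,\ |s|\le c_0/\Lambda\}
\]
corresponds to a subset of $r_0B$. This box contains $N\asymp\Lambda^{-1}\eta^{-(d+1)/2}$ disjoint cells of the form $(z_j,s_j)+(0,\sqrt\eta)^m\times(0,\eta)$.

Fix a nonzero smooth function $\chi:\R^d\to[0,1]$ with support in $(0,1)^d$, and a small constant $\gamma\in(0,1)$. Define
\[
W(z,s):=s+\gamma\eta\sum_j\beta_j\,\chi\Big(\frac{z-z_j}{\sqrt\eta},\frac{s-s_j}\eta\Big),\qquad
u_\beta(x):=W(x',u(x)).
\]
Let $f_\beta$ be the truncation of $(1+\Lambda u_\beta)/2$ to $[0,1]$. On the cells $|\Lambda u_\beta|\le c_0+c_0^2\le1$, so the truncation is inactive there. Thus $f_\beta$ has the stated form, and $h_j$ is $\gamma\Lambda\eta/2$ times the $j$th bump. The formula for $\|h_j\|_p$ follows.

\step{2. Lipschitz bound and monotonicity}
We have $|\partial_sW-1|+|\nabla_zW|\lesssim\gamma$, and $|\nabla u-e|\le2\alpha$ on $B$. For small $\gamma$ it follows that $|\nabla u_\beta-e|\le1/(2\sqrt d)$ on $B$. So $u_\beta$ is $2$-Lipschitz on $B$ and has positive partial derivatives in the original coordinates.

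\step{3. Quasiconvexity}
For small $\gamma$ we have $\partial_sW\ge1/2$, so $\{W\le t\}=\{s\le G_t(z)\}$ for a smooth function $G_t$ on $\R^m$. In the variables $\bar z=z/\sqrt\eta$ and $\bar s=s/\eta$, the equation $W=t$ reads
\[
\bar s+\gamma\Psi(\bar z,\bar s)=t/\eta,
\]
where $\Psi$ is a sum of disjointly supported translates of $\chi$. By implicit differentiation, the solution $\bar s(\bar z)$ has Hessian of norm $O(\gamma)$. The same is then true of $G_t(z)=\eta\,\bar s(z/\sqrt\eta)$. For small $\gamma$, the function $G_t(z)-\alpha|z|^2$ is therefore concave, and
\[
\{u_\beta\le t\}=\{x_d\le G_t(x')-\alpha|x'|^2\}
\]
is convex. Since $f_\beta$ is a nondecreasing function of $u_\beta$, it is quasiconvex.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:minimax}]
Take $\Lambda:=1$ if $d\le3$, and $\Lambda:=\min\{L,n^{2/(d+1)}\}$ if $d\ge4$. Set $\eta:=c_0^2(\Lambda^2n)^{-2/(d+5)}$. Then $\Lambda\eta\le c_0^2$, so Lemma~\ref{lem:cube} applies and gives $\|h_j\|^2_{L^2(P)}\asymp1/n$. Changing the coordinate $\beta_j$ changes the law of the data by a Kullback--Leibler divergence of $n\|h_j\|^2_{L^2(P)}/(2\sigma^2)=O(1)$. By Assouad's lemma \cite[Theorem~2.12]{Tsy09}, the minimax risk is at least a constant times
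\[
N/n\asymp\Lambda^{\frac{d-3}{d+5}}\,n^{-\frac4{d+5}}=r_n(L).
\]
All the $f_\beta$ are nondecreasing. Replacing $e$ by $-e$ in the construction makes them nonincreasing.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:entropy}]
By the Varshamov--Gilbert bound, for large $N$ the family in Lemma~\ref{lem:cube} contains $e^{cN}$ functions whose pairwise $L^p$ distances are
\[
\gtrsim\big(N(\Lambda\eta)^p\eta^{(d+1)/2}\big)^{1/p}\asymp\Lambda^{1-1/p}\eta.
\]
Let $C$ be a large constant. With $\Lambda=1$ and $\eta=C\eps$, these distances exceed $\eps$ and $N\asymp\eps^{-(d+1)/2}$. With $\eta=C\eps^p$ and $\Lambda=c_0^2/\eta$, they again exceed $\eps$ and $N\asymp\eps^{-p(d-1)/2}$.
\end{proof}

\section{The max--min estimator}\label{sec:fast}

\begin{defi}[Max--min estimator]\label{def:maxmin}
Let $\Theta$ be a $(1/n)$-net of the unit sphere with $O(n^{d-1})$ elements. Let $\bar f(x)$ be the truncation to $[0,1]$ of
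\[
\max_{\theta\in\Theta}\ \min\big\{U(S):\ S\in\mathcal S,\ \ip\theta{z-x}\ge3/n\text{ for all }z\in S\big\},
\]
where an empty minimum is $+\infty$. Set $\hat f(x):=\bar f((1-\eta)x)$, where
\[
\eta:=\begin{cases}(L^2n)^{-2/(d+5)}&\text{if }d\ge4\text{ and }L<n^{2/(d+1)},\\0&\text{otherwise.}\end{cases}
\]
\end{defi}

For fixed $\theta$, the inner minimum is a nondecreasing function of $\ip\theta x$, hence quasiconvex. Maxima, truncation, and dilation preserve quasiconvexity, so $\hat f\in\Q$. Computing all the $U(S)$ takes $O(n^{d+2})$ operations. The condition on $S$ can be checked at its vertices, so one evaluation takes $O(|\Theta||\mathcal S|)=O(n^{2d})$ further operations.

\begin{lemma}[Pointwise bounds]\label{lem:pointwise}
There is a constant $C_1\ge1$ such that the following hold on $\mathcal E$.
\begin{enumerate}
\item[(i)] $\bar f\ge f$ on $\Omega$.
\item[(ii)] Let $K\subseteq\Omega$ be convex, suppose $f\le t$ on $K$, and let $0<\delta\le1$. If $x\in K$ and $\dep_K(x)\ge C_1a_n/\delta^2$, then $\bar f(x)\le t+\delta$.
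\end{enumerate}
\end{lemma}

\begin{proof}
(i) The convex set $\{z\in\Omega:f(z)<f(x)\}$ does not contain $x$. Hence there is a unit vector $\theta_*$ with $\ip{\theta_*}{z-x}\le0$ on this set. Choose $\theta\in\Theta$ within $1/n$ of $\theta_*$. If $z\in\Omega$ and $\ip\theta{z-x}\ge3/n$, then $\ip{\theta_*}{z-x}\ge1/n$, and so $f(z)\ge f(x)$. By Lemma~\ref{lem:event}(i), every simplex admissible for $\theta$ has $U(S)\ge f(x)$.

(ii) Put $v:=C_1a_n/\delta^2$ and fix $\theta\in\Theta$. If $C_1$ is large, the convex set $K\cap\{z:\ip\theta{z-x}\ge3/n\}$ has volume at least $v-O(1/n)\ge v/2$. By Lemma~\ref{lem:event}(ii), it contains some $S\in\mathcal S$ with $n_S\gtrsim nv$. Then
\[
U(S)\le t+2w_S\le t+O\big(\sqrt{a_n/v}\big)\le t+\delta
\]
for large $C_1$. This holds for every $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
The complement of $\mathcal E$ contributes at most $3n^{-2}$ to the risk, so we work on $\mathcal E$. Let $\Omega':=(1-\eta)\Omega$ and
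\[
V(\delta):=\sup_{t\in[0,1]}\vol\{x\in\Omega':\ f(x)\le t,\ \bar f(x)>t+\delta\}.
\]

\step{1. Integration over the levels}
For $\delta_0\in[0,1]$,
\[
(\bar f-f-\delta_0)_+^2=2\int_{\delta_0}^1\int_0^1\one\{f\le t,\ \bar f>t+\delta\}\,dt\,d\delta.
\]
Since $\bar f\ge f$, this gives
\begin{equation}\label{eq:levels}
\int_{\Omega'}(\bar f-f)^2\lesssim\delta_0^2+\int_{\delta_0}^1V(\delta)\,d\delta.
\end{equation}
Lemma~\ref{lem:pointwise}(ii) with $K=\{f\le t\}$ and Lemma~\ref{lem:classical}(iii) show that
\begin{equation}\label{eq:V}
V(\delta)\lesssim(a_n/\delta^2)^{2/(d+1)}.
\end{equation}

\step{2. The case $\eta=0$}
Here $\hat f=\bar f$ and $\Omega'=\Omega$. Insert \eqref{eq:V} into \eqref{eq:levels}. For $d=2$, the choice $\delta_0=a_n^{2/7}$ gives $O(a_n^{4/7})$. For $d=3$, the choice $\delta_0=a_n^{1/4}$ gives $O(a_n^{1/2}\log n)$. For $d\ge4$, the choice $\delta_0=0$ gives $O(a_n^{2/(d+1)})$. In each case the bound is $\lesssim r_n(L)\log^dn$.

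\step{3. The case $\eta>0$}
Now $d\ge4$, and $\eta\le1/2$ for large $n$. Put $\delta_1:=L\eta\le1$. The definition of $\eta$ gives
\begin{equation}\label{eq:scales}
n\delta_1^2\,\eta^{(d+1)/2}=1,\qquad\delta_1\eta=r_n(L).
\end{equation}
By \eqref{eq:V} and \eqref{eq:scales}, the range $\delta\le2\delta_1$ contributes
\[
\lesssim\delta_1(a_n/\delta_1^2)^{2/(d+1)}=r_n(L)\log^{2/(d+1)}n
\]
to the integral in \eqref{eq:levels}.

Suppose $2\delta_1\le\delta\le1$. Apply Lemma~\ref{lem:cover} to $\{f\le t\}\cap\Omega'$ with parameter $r_0\eta$. This gives $O(\eta^{-m/2})$ simplices, which lie in $\Omega$ because $\Omega'+r_0\eta B\subseteq\Omega$. On each of them $f\le t+L\eta\le t+\delta/2$. By Lemma~\ref{lem:pointwise}(ii), a point of such a simplex with $\bar f>t+\delta$ has depth less than $4C_1a_n/\delta^2$ in it. The simplex bound in Lemma~\ref{lem:classical}(iii) yields
\[
V(\delta)\lesssim\eta^{-m/2}\,\frac{\log^dn}{n\delta^2}.
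\]
By \eqref{eq:scales}, this range contributes $\lesssim\eta^{-m/2}\log^dn/(n\delta_1)=r_n(L)\log^dn$. Taking $\delta_0=0$ in \eqref{eq:levels}, we conclude that $\int_{\Omega'}(\bar f-f)^2\lesssim r_n(L)\log^dn$.

\step{4. The effect of the dilation}
Let $f_\eta(x):=f((1-\eta)x)$. Step~3 and a change of variables give $\|\hat f-f_\eta\|_2^2\lesssim r_n(L)\log^dn$. If exactly one of $f(x)$ and $f_\eta(x)$ is at most $t$, then $x$ lies within $\eta$ of $\partial K_t(f)$. Integrating over $t$ and using Lemma~\ref{lem:classical}(ii), we get $\|f_\eta-f\|_1\lesssim\eta$. Since $|f_\eta-f|\le\delta_1$,
\[
\|f_\eta-f\|_2^2\lesssim\delta_1\eta=r_n(L).
\]
The triangle inequality and the upper bound on the design density finish the proof.
\end{proof}

\appendix

\section{Deferred proofs of auxiliary lemmas}\label{app:deferred}

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
Write $\|\cdot\|$ for the $L^2(P)$ norm, and put $\beta:=1/(1+4\sigma^2)$. For $g\in\mathcal F$ let $\Delta_i:=g(X_i)-f(X_i)$ and
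\[
Z_i(g):=(Y_i-g(X_i))^2-(Y_i-f(X_i))^2=\Delta_i^2-2\zeta_i\Delta_i.
\]
Integrating over $\zeta_i$ and using $e^{-u}\le1-u/2$ on $[0,1]$, we get
\[
\E e^{-\beta Z_i(g)}=\E e^{-\beta(1-2\beta\sigma^2)\Delta_i^2}\le\E e^{-\beta\Delta_i^2/2}\le e^{-\beta\|g-f\|^2/4}.
\]
By independence and summation over $g$,
\[
\E\exp\Big(\frac{\beta n}4\|\hat f-f\|^2-\beta\sum_iZ_i(\hat f)\Big)\le|\mathcal F|.
\]
Apply Jensen's inequality, and use $\E\sum_iZ_i(\hat f)\le\E\sum_iZ_i(g)=n\|g-f\|^2$ for each $g\in\mathcal F$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
We may assume that $K$ is nonempty. Fix $o\in K$. By barycentric subdivision of a cubical grid, triangulate $\Sigma$ into $O(\eta^{-m/2})$ cells of diameter at most $\sqrt\eta/2$. Define $\Phi:\Sigma\to\R^d$ by $\Phi(w):=\pi(w)+\eta\nu(w)$ at each vertex $w$, and extend it affinely to each cell. The convex hull of $o$ and the image of a cell is a simplex in $K+\eta B$. We show that these simplices cover $K$.

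Let $x\in K$, and let $y$ lie in a cell with vertex $w$. By \eqref{eq:proj},
\[
\ip{\nu(y)}{\pi(w)-\pi(y)}\ge\ip{\nu(y)-\nu(w)}{\pi(w)-\pi(y)}\ge-\eta/4,
\qquad\ip{\nu(y)}{\nu(w)}\ge1-\eta/8,
\]
and $\ip{\nu(y)}{\pi(y)-x}\ge0$. Hence $\ip{\nu(y)}{\Phi(w)-x}>0$. Averaging over the vertices of the cell gives
\[
\ip{\nu(y)}{\Phi(y)-x}>0\qquad\text{for all }y\in\Sigma.
\]
We also have $\ip{\nu(y)}y>0$, because $|y|\ge2$ and $|\pi(y)|\le1$. So, as maps from $\Sigma$ to $\R^d\setminus\{0\}$, the map $\Phi-x$ is linearly homotopic to $\nu$, and $\nu$ is linearly homotopic to the inclusion. The inclusion is not null-homotopic. If $x$ belonged to none of the simplices, then $(1-s)\Phi+so-x$, for $s\in[0,1]$, would be a homotopy in $\R^d\setminus\{0\}$ from $\Phi-x$ to a constant. This is a contradiction.
\end{proof}

\section{Least squares in the plane}\label{app:lse}

\begin{proof}[Proof of Theorem~\ref{thm:lse}]
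We use the following standard result \cite{BM93}, \cite[Section~3.4.3]{VW96}. Suppose that a uniformly bounded class contains $f$, that its $L^2(P)$ bracketing entropy is $O(\eps^{-\alpha})$ for some $0<\alpha<2$, and that the errors are Gaussian and independent of the design. Then least squares over the class has squared $L^2(P)$ error $O_{\mathbb P}(n^{-2/(2+\alpha)})$. It suffices to verify the entropy condition for $\Q$ with $\alpha=3/2$.

Fix $J\ge1$, and put $\eta_j:=2^{-J}2^{-3(J-j)/2}$ for $0\le j\le J$. For each $j$ and each $t\in2^{-j}\Z\cap[0,1]$, choose a set $G_{j,t}$ within Hausdorff distance $\eta_j$ of $K_t(f)$ from the net of Lemma~\ref{lem:classical}(i). If $K_t(f)$ is empty, take $G_{j,t}:=\emptyset$. The logarithm of the number of possible choices is
\[
\lesssim\sum_{j=0}^J2^j\eta_j^{-1/2}=2^{3J/2}\sum_{j=0}^J2^{-(J-j)/4}\lesssim2^{3J/2}.
\]
With $(j,t)$ ranging over these pairs, define
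\[
f^+(x):=\min\big(\{t:x+2\eta_jB\subseteq G_{j,t}\}\cup\{1\}\big),\qquad
f^-(x):=\max\big(\{t:x\notin G_{j,t}+\eta_jB\}\cup\{0\}\big).
\]
If $x+2\eta_jB\subseteq G_{j,t}$, a comparison of support functions gives $x+\eta_jB\subseteq K_t(f)$, so $f(x)\le t$. If $x\notin G_{j,t}+\eta_jB$, then $f(x)>t$. Hence $f^-\le f\le f^+$.

Fix $j$. If $x$ is farther than $2\eta_j$ from every $\partial G_{j,t}$, then each $t\in2^{-j}\Z\cap[0,1]$ satisfies $f^+(x)\le t$ or $f^-(x)\ge t$. In that case $f^+(x)-f^-(x)\le2^{-j}$. By Lemma~\ref{lem:classical}(ii), it follows that $\vol\{f^+-f^->2^{-j}\}\lesssim2^j\eta_j$. Therefore
\[
\|f^+-f^-\|_2^2\lesssim4^{-J}+\sum_{j=0}^J2^{-j}\eta_j=4^{-J}\Big(1+\sum_{j=0}^J2^{-(J-j)/2}\Big)\lesssim4^{-J}.
\]
Choosing $2^{-J}\asymp\eps$ gives bracketing entropy $O(\eps^{-3/2})$, and $2/(2+3/2)=4/7$.
\end{proof}

\end{document}
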